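# Limit Theorems for the Learned Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing a regularization functional over a class of kernels produces a function and a kernel. Error analysis has been concerned with the function. We ask whether the kernel converges as the sample size $m$ grows, and to what. We answer this for the class of all mixtures of Gaussian kernels, convex losses with a unique target function, and input distributions without atoms. Two numbers decide the matter: the least norm $N$ of the target over the class, and a noise level $s$. If the regularization parameter is $\theta/\sqrt m$, a fraction $\min\{1,\theta N/s\}$ of the learned kernel approaches the kernels which attain $N$. The rest collapses to the kernel whose Gram matrix is the identity. Every continuous kernel in the class occurs as a limit, and for least squares with a section of a Matérn-type kernel as target we find the exact order of convergence. For support vector machines with noisy labels and touching classes on a compact set, the whole kernel collapses.

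**Keywords:** Learning the kernel, regularization, Gaussians, phase transition, least squares, support vector machine

**Mathematics Subject Classification 2020:** 68T05, 68Q32, 62G20

## 1 Introduction

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb R^n\times Y$. For a loss $\ell$, write $\mathcal E(f)=\mathbb E\,\ell(y,f(x))$ and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i\ell(y_i,f(x_i))$. Given $\lambda>0$ and a class $\mathcal K$ of kernels with reproducing kernel Hilbert spaces $\mathcal H_K$, one learns the kernel [12, 14] by solving

$$(K_{\mathbf z},f_{\mathbf z})\in\operatorname{argmin}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2: K\in\mathcal K,\ f\in\mathcal H_K\}.\tag{1.1}$$

Micchelli, Pontil, Wu and Zhou [16] bound the generalization error of $f_{\mathbf z}$ through the set $\mathcal K_0$ of kernel sections $K(x,\cdot)$. They apply this to the Gaussians $G_\sigma(x,x')=e^{-\sigma\|x-x'\|^2}$ and observe that the bounds pass to the closed convex hull. That hull is our class:

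$$\mathcal K=\Big\{K_p=\int_\Sigma G_\sigma\,dp(\sigma):p\in\mathcal P\Big\}.\tag{1.2}$$

Here $\Sigma=[0,\infty]$, $\mathcal P$ is the set of probability measures on $\Sigma$, and $G_\infty(x,x')$ is $1$ if $x=x'$ and $0$ otherwise. The set $\mathcal P$ is weakly compact, and weak convergence of $p$ is equivalent to pointwise convergence of $K_p$.

The bounds of [16] and their refinements [20, 21] do not say which kernel is learned. The natural guess is a kernel $K^*$ in which the target function has the least norm $N$. We show that this is correct only above a threshold. If $K^*$ is unique and $\lambda=\theta/\sqrt m$, then in probability

$$K_{\mathbf z}\to wK^*+(1-w)G_\infty,\qquad w=\min\{1,\theta N/s\}.\tag{1.3}$$

For the square loss, $s^2$ is the noise variance. No further constant depending on the dimension or on the input distribution appears. The function $f_{\mathbf z}$ is consistent on both sides of the threshold.

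The closest result we know is due to Bach [3]. It recovers the active members of a finite set of kernels when $\lambda\to0$ and $\lambda\sqrt m\to\infty$, under conditions which keep the spaces well separated. Those conditions fail for Gaussians, whose spaces are nested. Oracle inequalities for large finite sets are in [11]. For continuously parameterized classes, [1, 8, 14] describe the optimal kernel for a fixed sample, and [13] studies a population objective with a learned linear map. Other selection criteria are analyzed in [6, 9]. Kernels made of a smooth part and a spike are constructed by hand in [7]; in (1.3) the algorithm produces one itself. To our knowledge, neither the limit of $K_{\mathbf z}$ for the class (1.2) nor a rate of convergence was known.

Section 2 describes the candidate limits. The limit theorems are stated in Section 3 and proved in Section 4. Section 5 treats least squares, including the exact rate, and support vector machines. Section 6 lists what remains open.

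## 2 Which kernel should be learned?

Let $X$ be the support of the marginal $\rho_X$. We assume throughout:

- **(A1)** $\rho_X$ has no atoms.
- **(A2)** $\ell\ge0$ is measurable and convex in its second argument, and $\sup_{y\in Y}\ell(y,t)<\infty$ for every $t$.
- **(A3)** For almost every $x$, the function $t\mapsto\mathbb E[\ell(y,t)\mid x]$ has a unique minimizer $f^*(x)$, and $f^*$ is not almost everywhere zero.

By (A2), $\ell(y,\cdot)$ is bounded and Lipschitz on bounded intervals, uniformly in $y$. All spaces $\mathcal H_K$ consist of functions on $\mathbb R^n$, and we use the sum and restriction theorems of [2] freely. Functions in $\mathcal H_{G_\infty}$ have countable support, so they vanish $\rho_X$-almost everywhere. For $0<\sigma<\infty$, let $\gamma_\sigma$ be the centered normal density with covariance $2\sigma I$, which is the spectral density of $G_\sigma$. Put $\gamma_p=\int_{(0,\infty)}\gamma_\sigma\,dp$.

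The norm of a linear functional $c$ on $\mathcal H_{G_\sigma}$ is denoted by $|c|_\sigma$. If $c$ is a finite combination of point evaluations, $|c|_\sigma$ is continuous on $\Sigma$. For a finite measure $\nu$ on $\Sigma$, we write $g\prec\nu$ if

$$c(g)^2\le\nu(\Sigma)\int|c|_\sigma^2\,d\nu(\sigma)\quad\text{for all such }c.$$

For $p\in\mathcal P$, the relation $g\prec Mp$ says exactly that $g\in\mathcal H_{K_p}$ and $\|g\|_{K_p}\le M$. The definition and the Cauchy–Schwarz inequality give the following rules.

- If $g\prec\nu$, then $\|g\|_\infty\le\nu(\Sigma)$ and $|c(g)|\le\nu(\Sigma)\sup_{\sigma\in\operatorname{supp}\nu}|c|_\sigma$.
- If $g_1\prec\nu_1$ and $g_2\prec\nu_2$, then $g_1+g_2\prec\nu_1+\nu_2$.
- If $g=\int g_\sigma\,d\nu$ with $\|g_\sigma\|_{G_\sigma}\le1$, then $g\prec\nu$.
- The relation is preserved when $g$ converges pointwise and $\nu$ converges weakly.

Hence $[g]_A=\inf\{\nu(\Sigma):\tilde g\prec\nu,\ \tilde g=g\text{ on }A\}$ is a seminorm. It is the norm induced on $A$ by the kernel class, as in [15].

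Let $\mathcal P_0$ consist of the $p\in\mathcal P$ with $p(\{\infty\})=0$; these give the continuous kernels. Define

$$N=\inf\{\|g\|_{K_p}:p\in\mathcal P_0,\ g\in\mathcal H_{K_p},\ g=f^*\ \rho_X\text{-a.e.}\}\in(0,\infty].$$

When $N<\infty$, let $\mathcal P^*$ be the set of $p\in\mathcal P_0$ at which the infimum is attained.

**Proposition 2.1.** *If $N<\infty$, then $\mathcal P^*$ is nonempty and closed in $\mathcal P$. If $X$ is compact, then $N<\infty$ if and only if $f^*$ agrees $\rho_X$-almost everywhere with a continuous function in the Besov space $B^{n/2}_{2,1}(\mathbb R^n)$.*

*Proof.* All admissible $g$ are continuous, so they coincide on $X$. Let $p=wq+(1-w)\delta_\infty$, with $q\in\mathcal P_0$, be a limit point of a minimizing sequence. Passing to the limit in the inequalities defining $\prec$, for $c$ supported in $X$, we see that the common restriction extends to a function of norm at most $N$ in $\mathcal H_{K_p}$. Removing its component in $\mathcal H_{G_\infty}$ leaves an admissible function of norm at most $\sqrt w\,N$ in $\mathcal H_{K_q}$. Thus $w=1$ and $p\in\mathcal P^*$, which proves the first claim.

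The second claim is a routine Littlewood–Paley computation. Let $g_j$ be the part of $g$ with frequencies in $A_j$, where $A_0=\{\|\omega\|\le1\}$ and $A_j=\{2^{j-1}<\|\omega\|\le2^j\}$. The Besov norm is $\sum_j2^{jn/2}\|g_j\|_{L^2}$. Since $\|g\|_{G_\sigma}^2$ is a fixed multiple of $\int|\hat g|^2/\gamma_\sigma$, we have

$$g\prec C\sum_{j\ge0}2^{jn/2}\|g_j\|_{L^2}\,\delta_{4^j}.\tag{2.1}$$

This gives sufficiency.

Conversely, let $g\in\mathcal H_{K_p}$ with $p\in\mathcal P_0$, and split $p$ at $\sigma=1$. The component of $g$ belonging to $[0,1)$ is smooth, so it agrees on $X$ with a function in $C_c^\infty$. Let $p'=p|_{[1,\infty)}$. By Cauchy–Schwarz, the Besov norm of the other component is at most $C\|g\|_{K_p}(\sum_j2^{jn}\sup_{A_j}\gamma_{p'})^{1/2}$. This is finite because $\gamma_{p'}$ is bounded, integrable and radially decreasing. ■

When $N<\infty$, we identify $f^*$ with an admissible function of norm $N$. The next two propositions give cases in which the optimal kernel is unique. The first shows that every continuous kernel in $\mathcal K$ is optimal for a target taken from $\mathcal K_0$.

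**Proposition 2.2.** *Suppose that $X$ has an interior point and $f^*=aK_{p^*}(x_0,\cdot)$ on $X$, where $a\ne0$, $x_0\in X$ and $p^*\in\mathcal P_0$. Then $N=|a|$ and $\mathcal P^*=\{p^*\}$.*

*Proof.* An admissible $g$ satisfies $|a|=|g(x_0)|\le\|g\|_{K_p}$, with equality if and only if $g=aK_p(x_0,\cdot)$. Equality is attained at $p^*$. If it is attained at $p$, the Laplace transforms of $p$ and $p^*$ agree on an interval, so $p=p^*$. ■

If $X=\mathbb R^n$ and $N<\infty$, we can write $f^*(x)=b+\int e^{i\omega\cdot x}F(\omega)\,d\omega$ with unique $b\in\mathbb R$ and $F\in L^1$.

**Proposition 2.3.** *If $X=\mathbb R^n$ and $N<\infty$, then $\mathcal P^*$ has a single element $p^*$. Either its support has no limit point in $(0,\infty)$, or the root mean square of $F$ over almost every sphere centered at the origin equals the value of $N\gamma_{p^*}$ on that sphere.*

*Proof.* With the convention $0/0=0$,

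$$\|f^*\|_{K_p}^2=\frac{b^2}{p(\{0\})}+\int\frac{|F|^2}{\gamma_p}.$$

If $F=0$, the only minimizer is $\delta_0$. Otherwise, strict convexity forces two minimizers to have the same $\gamma_p$ on a set of positive measure. As $\gamma_p$ is an analytic function of $\|\omega\|>0$, they have the same $\gamma_p$ everywhere, and so coincide.

Put $\phi(\sigma)=\int|F|^2\gamma_\sigma/\gamma_{p^*}^2$ for $\sigma>0$, and $\phi(0)=b^2/p^*(\{0\})^2$. Differentiating along $(1-t)p^*+t\delta_\sigma$ at $t=0$, by monotone convergence, gives $\phi(\sigma)\le N^2$. Also $\int\phi\,dp^*=N^2$, so $\phi=N^2$ holds $p^*$-almost everywhere.

Now $\sigma^{n/2}\phi(\sigma)$ is a convergent Laplace transform in $1/\sigma$, so $\phi$ is analytic on $(0,\infty)$. If the support of $p^*$ has a limit point there, then $\phi\equiv N^2=\int N^2\gamma_\sigma$. Uniqueness of the Laplace transform gives the second alternative. ■

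## 3 Limit of the learned kernel

We first define the noise level for a general convex loss. Suppose $N<\infty$, and let

$$\mathcal S=\{\zeta\in L^2(\rho):-2\zeta(x,y)\in\partial\ell(y,f^*(x))\text{ a.s.}\},\qquad \mathcal S_0=\{\zeta\in\mathcal S:\mathbb E[\zeta\mid x]=0\},$$

where $\partial$ is the subdifferential in the second argument. Since $f^*$ is bounded, both sets are uniformly bounded, closed and convex. By (A3), the conditional means of the left and right derivatives of $\ell(y,\cdot)$ at $f^*(x)$ are nonpositive and nonnegative, respectively. A convex combination of them, with weights depending on $x$, shows that $\mathcal S_0$ is nonempty.

**Definition 3.1.** Let $\xi$ be the element of least norm in $\mathcal S_0$. The *noise level* is $s=\|\xi\|_{L^2(\rho)}$. For a deterministic sequence $\lambda=\lambda(m)>0$, we put

$$\tau_m=\frac{s}{\lambda\sqrt m}.$$

Write $K_{\mathbf z}=K_{p_{\mathbf z}}$, and fix a metric for weak convergence on $\mathcal P$. All statements below hold uniformly over the solutions of (1.1).

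**Theorem 3.2.** *Suppose that $N<\infty$, $\lambda\to0$ and $\tau_m\to\tau<\infty$. Let $w=N/\max\{N,\tau\}$. Then, in probability,*

(i) *the distance from $p_{\mathbf z}$ to $\{wp^*+(1-w)\delta_\infty:p^*\in\mathcal P^*\}$ tends to zero;*

(ii) $\|f_{\mathbf z}\|_{K_{\mathbf z}}\to\max\{N,\tau\}$;

(iii) $\mathcal E(f_{\mathbf z})\to\mathcal E(f^*)$ *and* $\lambda^{-1}\{\mathcal E_{\mathbf z}(f^*)-\mathcal E_{\mathbf z}(f_{\mathbf z})\}\to2\tau(\tau-N)_+$.

Part (iii) shows that mass escapes to $\sigma=\infty$ exactly when the empirical error of $f_{\mathbf z}$ falls below that of the target by an amount of order $\lambda$. The next theorem covers the remaining cases when $X$ is compact.

**Theorem 3.3.** *Suppose that $X$ is compact and $\lambda\to0$. If $N=\infty$, or if $N<\infty$ and $\tau_m\to\infty$, then $\|f_{\mathbf z}\|_{K_{\mathbf z}}\to\infty$ and $p_{\mathbf z}\to\delta_\infty$ in probability.*

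Both theorems hold along subsequences, with the same proofs. Since $\mathcal P^*$ is closed and contained in $\mathcal P_0$, we obtain the exact threshold.

**Corollary 3.4.** *Suppose that $X$ is compact, $N<\infty$ and $\lambda\to0$. The distance from $p_{\mathbf z}$ to $\mathcal P^*$ tends to zero in probability if and only if*

$$\liminf_{m\to\infty}\lambda\sqrt m\ge s/N.$$

## 4 Estimating the escaping mass

The idea is that very narrow Gaussians are negligible in $L^2(\rho_X)$, yet a combination of them with norm $v$ can lower the empirical error by $2sv/\sqrt m$. Problem (1.1) then reduces to minimizing $(N+v)^2-2\tau v$ over $v\ge0$. We justify this by matching bounds on the rescaled objective, a method used in finite dimensions by Knight and Fu [10].

We take $\mathbf z$ to be the first $m$ terms of an infinite sample, and write $\|g\|_{\mathbf x}^2=\frac1m\sum_ig(x_i)^2$. Almost surely the inputs are distinct points of $X$, their empirical distribution converges weakly to $\rho_X$, and

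$$\mathcal E_{\mathbf z}(g)\to\mathcal E(g)\quad\text{for every bounded continuous }g.\tag{4.1}$$

For (4.1), apply the strong law to a countable family which approximates these functions boundedly and locally uniformly. We work on this event, and discard further null sets when we apply the strong law again.

The first lemma is a form of the optimality condition in [1, 14].

**Lemma 4.1.** *Problem (1.1) has a solution. For any solution, write $f_{\mathbf z}=\sum_ic_iK_{\mathbf z}(x_i,\cdot)$, $c(g)=\sum_ic_ig(x_i)$ and $M=\|f_{\mathbf z}\|_{K_{\mathbf z}}$. Then $|c|_\sigma=M$ on the support of $p_{\mathbf z}$. In particular,*

$$f_{\mathbf z}=M\int g_\sigma\,dp_{\mathbf z}(\sigma),\qquad\|g_\sigma\|_{G_\sigma}\le1.$$

*Proof.* Let $K_p(\mathbf x)$ be the Gram matrix. The triples $(p,u,M)\in\mathcal P\times\mathbb R^m\times\mathbb R_+$ with $\lambda M^2\le\mathcal E_{\mathbf z}(0)$ and $M^2K_p(\mathbf x)-uu^\top$ positive semidefinite form a compact set. This gives existence, and the representer theorem gives the expansion.

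The function $\sum_ic_iG_\sigma(x_i,\cdot)$ has norm $|c|_\sigma$, so $f_{\mathbf z}\prec\nu$ with $d\nu=|c|_\sigma dp_{\mathbf z}$. By minimality,

$$M\le\int|c|_\sigma\,dp_{\mathbf z}\le\Big(\int|c|^2_\sigma\,dp_{\mathbf z}\Big)^{1/2}=M.$$

Hence the continuous function $|c|_\sigma$ equals $M$ on the support. ■

When $N<\infty$ and $s>0$, put $\xi_i=\xi(x_i,y_i)$ and

$$W(g)=\frac1{s\sqrt m}\sum_i\xi_ig(x_i),\qquad U_\sigma=\frac1{s^2m}\sum_{i\ne j}\xi_i\xi_jG_\sigma(x_i,x_j).$$

Then $|W|_\sigma^2-U_\sigma$ does not depend on $\sigma$ and tends to $1$ almost surely. Let $W^R$ be the part of the sum defining $W$ with $\|x_i\|>R$.

The boundedness of $\mathbb E\sup_\sigma|W|^2_\sigma$ is essentially the chaos bound of Ying and Campbell [20]. The second lemma adds that $|W|_\sigma$ is uniformly close to $1$ for large $\sigma$. This is the source of the exact constant in Corollary 3.4.

**Lemma 4.2.** *There are sequences $S_j,R_j\to\infty$, independent of $m$, such that*

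$$\Lambda_m=\sup_\sigma|W|_\sigma^2+\sum_{j\ge1}2^j\Big(\sup_{\sigma\ge S_j}|U_\sigma|+\sup_\sigma|W^{R_j}|_\sigma^2\Big)$$

*satisfies $\sup_m\mathbb E\Lambda_m<\infty$.*

*Proof.* Given the inputs, the $\xi_i$ are independent, centered and bounded by a constant $B$. Let $A$ be a set of pairs $i<j$ determined by the inputs. The fourth power of $\sum_A\xi_i\xi_j$ is convex in each $\xi_i$. Its expectation therefore does not decrease if the $\xi_i$ are replaced by $B$ times independent signs. Bonami's inequality [18] says that the $L^4$ norm of a quadratic polynomial in independent signs is at most three times its $L^2$ norm. So the sum has $L^4$ norm at most $3B^2|A|^{1/2}$.

We now use the dyadic argument for maximal inequalities (see [17]). List the pairs of $A$ by increasing $\|x_i-x_j\|$, and pad the list with zero terms to the next power of two. At level $l$, divide it into $2^l$ equal blocks. Every partial sum is a sum of at most one block from each level. Thus the largest absolute partial sum has $L^4$ norm at most

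$$\sum_{l\ge0}2^{l/4}\,3B^2(2^{1-l}|A|)^{1/2}\le C|A|^{1/2}.$$

The weights $G_\sigma(x_i,x_j)$ are nonincreasing along the list, so summation by parts gives

$$\mathbb E\Big[\sup_{\sigma\ge S}\Big|\sum_A\xi_i\xi_jG_\sigma(x_i,x_j)\Big|\ \Big|\ \mathbf x\Big]\le C|A|^{1/2}\max_AG_S(x_i,x_j).$$

Taking $S=0$ yields $\mathbb E\sup_\sigma|W|_\sigma^2\le C$ and $\mathbb E\sup_\sigma|W^R|_\sigma^2\le C\rho_X(\|x\|>R)$. Treating separately the pairs at distance at most $t$ and the other pairs yields

$$\mathbb E\sup_{\sigma\ge S}|U_\sigma|\le C\big(\operatorname{Prob}\{\|x_1-x_2\|\le t\}^{1/2}+e^{-St^2}\big).$$

By (A1), we can choose $S_j$ and $R_j$ so that the expectation of the $j$-th bracket is at most $4^{-j}$. ■

If $s=0$, we set $W=0$ and $\Lambda_m=0$. The third lemma separates a sequence of mixtures into a convergent part and an escaping part.

**Lemma 4.3.** *For $m$ in an infinite set, let $g_m=\int g_{m,\sigma}\,dp_m$ with $p_m\in\mathcal P$ and $\|g_{m,\sigma}\|_{G_\sigma}\le1$. Along a subsequence, $p_m$ converges to some $p$, and there is a continuous $g\prec p|_{[0,\infty)}$ such that*

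(i) $\|g_m-g\|_{\mathbf x}\to0$ *and* $\|g_m-g\|_{L^2(\rho_X)}\to0$;

(ii) $\limsup\,[g_m-g]_A\le p(\{\infty\})$ *for every bounded set $A$;*

(iii) $\limsup|W(g_m-g)|\le p(\{\infty\})$, *provided that $N<\infty$ and $\Lambda_m$ is bounded along the subsequence.*

*Proof.* Pass to a subsequence with $p_m\to p$, and choose $T_k\uparrow\infty$ with $p(\{T_k\})=0$. Put $g_m^k=\int_{[0,T_k]}g_{m,\sigma}\,dp_m$. Derivatives of order $j$ of functions in the unit ball of $\mathcal H_{G_\sigma}$ are bounded by $C_j\sigma^{j/2}$. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that for each $k$ the functions $g_m^k$ converge to some $g^k$, locally uniformly with all derivatives. Multiplying by a cutoff function and using (2.1), we get

$$[g_m^k-g^k]_A\to0\quad\text{for every bounded }A.\tag{4.2}$$

In the limit, $g^k\prec p|_{[0,T_k]}$ and $g^l-g^k\prec p|_{(T_k,T_l]}$ for $l>k$. Hence $g^k$ converges uniformly to a continuous $g\prec p|_{[0,\infty)}$, and $g-g^k\prec p|_{(T_k,\infty)}$. Write

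$$g_m-g=(g_m-g_m^k)+(g_m^k-g^k)+(g^k-g).$$

We let $m\to\infty$ and then $k\to\infty$. The third term is negligible in all three claims, since $p((T_k,\infty))\to0$. The first term satisfies $g_m-g_m^k\prec p_m|_{(T_k,\infty]}$, and the mass of this measure tends to $p(\{\infty\})$. With (4.2), this proves (ii).

For (i), let $\pi$ be $\rho_X$ or the empirical distribution. An operator norm is at most the Hilbert–Schmidt norm, so for $\sigma>T_k$

$$\|g_{m,\sigma}\|_{L^2(\pi)}^4\le\iint G_{2T_k}\,d\pi\,d\pi.$$

By (A1), the first term is negligible. So is the second, by tightness.

For (iii), note that $\sup_{\sigma\ge T_k}|W|_\sigma^2\le1+o(1)+2^{-j}\Lambda_m$ once $T_k\ge S_j$. The first term therefore contributes at most $p(\{\infty\})$. For the second, write $W=(W-W^{R_j})+W^{R_j}$ to obtain

$$|W(g_m^k-g^k)|\le2\sqrt{\Lambda_m}\,\big([g_m^k-g^k]_{\{\|x\|\le R_j\}}+2^{-j/2}\big).$$

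As $j$ is arbitrary, (4.2) completes the proof. ■

The last lemma bounds the rescaled optimal value

$$V_m=\lambda^{-1}\{\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(f^*)\}+\|f_{\mathbf z}\|_{K_{\mathbf z}}^2.$$

**Lemma 4.4.** *Under the hypotheses of Theorem 3.2, let $v=(\tau-N)_+$. Then $V_m\le N^2$, and almost surely $\limsup V_m\le(N+v)^2-2\tau v$.*

*Proof.* Comparison with $f^*$ gives $V_m\le N^2$, which settles the case $v=0$. If $v>0$, then $s>0$ and $1/(\lambda\sqrt m)\to\tau/s$.

Let $\mathcal U$ be the convex set of functions $a(x,y)=u(x,y)+\varphi(x)$, where $u$ is bounded, $\|u\|_{L^2(\rho)}\le v$ and $\varphi\in C_c^\infty(\mathbb R^n)$. As $t\downarrow0$, the expectation of

$$b_t(x,y)=t^{-1}\{\ell(y,f^*(x)+ta(x,y))-\ell(y,f^*(x))\}$$

decreases to $\max_{\zeta\in\mathcal S}\mathbb E[-2\zeta a]$. The set $\mathcal S$ is convex and weakly compact, and the pairing is bilinear and separately continuous. By the minimax theorem [19],

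$$\inf_{a\in\mathcal U}\max_{\zeta\in\mathcal S}\mathbb E[-2\zeta a]=\max_{\zeta\in\mathcal S}\inf_{a\in\mathcal U}\mathbb E[-2\zeta a]=-2vs.$$

Indeed, the inner infimum is $-2v\|\zeta\|_{L^2(\rho)}$ on $\mathcal S_0$ and $-\infty$ elsewhere.

Given $\varepsilon>0$, fix $a$ and $t$ with $\mathbb Eb_t\le-2vs+\varepsilon$, and put

$$f=f^*+m^{-1/2}\Big(\varphi+\sum_iu(x_i,y_i)G_\infty(x_i,\cdot)\Big).$$

By (2.1) and the strong law, $\limsup\,[f]_{\mathbb R^n}\le N+v$. When $m^{-1/2}\le t$, convexity gives

$$\sqrt m\,\{\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*)\}\le\frac1m\sum_ib_t(x_i,y_i).$$

Thus $\limsup V_m\le(N+v)^2+(\tau/s)(-2vs+\varepsilon)$. Let $\varepsilon\to0$ along a sequence. ■

*Proof of Theorem 3.2.* We show that, almost surely, the conclusions hold along every subsequence on which $\Lambda_m$ is bounded. Since $\sup_m\operatorname{Prob}\{\Lambda_m>L\}\to0$ as $L\to\infty$, convergence in probability follows.

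Let $M_m=\|f_{\mathbf z}\|_{K_{\mathbf z}}$. The subgradient inequality gives

$$V_m\ge M_m^2-2\tau_mW(f_{\mathbf z}-f^*).\tag{4.3}$$

As $V_m\le N^2$ and $|W(f_{\mathbf z}-f^*)|\le\sqrt{\Lambda_m}(M_m+N)$, the numbers $M_m$ are bounded. Write $f_{\mathbf z}=M_mg_m$ as in Lemma 4.1. Every subsequence has a further subsequence along which $M_m\to M$ and Lemma 4.3 applies. It suffices to identify its limits $M$, $p$ and $g$.

Write $p=w'q+(1-w')\delta_\infty$ with $q\in\mathcal P_0$. By Lemma 4.3(i) and (4.1), both $\mathcal E_{\mathbf z}(f_{\mathbf z})$ and $\mathcal E(f_{\mathbf z})$ tend to $\mathcal E(Mg)$. Since $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f^*)+\lambda N^2$, assumption (A3) gives $Mg=f^*$ on $X$. Also $Mg\prec w'Mq$. Hence

$$M\ge w'M\ge N,$$

and $q\in\mathcal P^*$ if $w'M=N$.

Next, $W(f_{\mathbf z}-f^*)=M_mW(g_m-g)+o(1)$. By (4.3) and Lemma 4.3(iii),

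$$\liminf V_m\ge M^2-2\tau(1-w')M.$$

Put $M_0=\max\{N,\tau\}$. Comparing with Lemma 4.4, we find

$$(M-\tau)^2+2\tau(w'M-N)\le(M_0-\tau)^2.$$

Since $M_0$ is the unique point of $[N,\infty)$ nearest to $\tau$, this forces $M=M_0$. It also forces $w'M=N$: directly if $\tau>0$, and because $M=N$ if $\tau=0$. Therefore $w'=w$ and $q\in\mathcal P^*$, which proves (i) and (ii). The two bounds on $V_m$ now coincide, which completes (iii). ■

*Proof of Theorem 3.3.* We first show that $M_m\to\infty$. Let $N=\infty$, and suppose that $M_m\to M<\infty$ along a subsequence. Apply Lemma 4.3. Comparison with $\varphi\in C_c^\infty$ in (1.1) gives $\mathcal E(Mg)\le\mathcal E(\varphi)$. By approximation, this holds for all bounded measurable $\varphi$. Taking $\varphi=f^*$ where $|f^*|\le T$ and $\varphi=Mg$ elsewhere, for each $T$, shows that $Mg=f^*$ almost everywhere. This contradicts $N=\infty$.

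Now let $N<\infty$ and $\tau_m\to\infty$. Adding the two optimality inequalities shows that a solution for a smaller regularization parameter has norm at least that of a solution for a larger one. Theorem 3.2(ii), applied to the parameter $s/(\tau\sqrt m)$ with $\tau$ arbitrarily large, gives $M_m\to\infty$ in probability.

It remains to show that $p=\delta_\infty$ in Lemma 4.3 along any subsequence with $M_m\to\infty$. Since $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(0)$, convexity gives $\mathcal E_{\mathbf z}(tg_m)\le\mathcal E_{\mathbf z}(0)$ for $0\le t\le M_m$. Hence $\mathcal E(tg)\le\mathcal E(0)$ for all $t>0$. A convex function on $\mathbb R$ with a unique minimizer tends to infinity in both directions. So (A3) and Fatou's lemma give $g=0$ on $X$.

By minimality in (1.1), $[g_m]_X\ge1$. Lemma 4.3(ii) with $A=X$ now yields $p(\{\infty\})=1$. ■

## 5 Learning with two classical losses

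### 5.1 Regularized least squares

Let $\ell(y,t)=(y-t)^2$ with $Y$ bounded. Then $f^*$ is the regression function, $\xi=y-f^*(x)$ and $s^2=\mathcal E(f^*)$. We determine how fast the kernel is recovered in the setting of Proposition 2.2.

Take $X=[-1,1]^n$ and $f^*=aK^*(0,\cdot)$. The values of $f^*$ on $X$ are those of $aK^*$ on $Q\times Q$, where $Q=[0,1]^n$. Let $L_K$ be the integral operator of $K$ on $L^2(Q)$, and put

$$d(K,K')=\|L_K^{1/2}-L_{K'}^{1/2}\|_{HS}.$$

For continuous kernels this is the $L^2$ distance between their canonical feature maps. The trace norm of $L_K-L_{K'}$ is at most $2d(K,K')$.

We assume that $K^*=K_{p^*}$, where for some $\alpha>0$

$$p^*([t,\infty])\asymp t^{-\alpha},\qquad t\ge1.\tag{5.1}$$

The Matérn kernel of smoothness $\alpha$ is an example: its mixing density is proportional to $\sigma^{-\alpha-1}e^{-1/(4\sigma)}$.

**Theorem 5.1.** *In this setting, suppose that $s>0$ and that $\rho_X$ has a density on $X$ bounded between two positive constants. Let $\lambda\to0$ with $\liminf\lambda\sqrt m>s/|a|$. For every $\delta\in(0,1)$ there is $C$ such that, for all large $m$, with confidence $1-\delta$,*

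$$C^{-1}\lambda^{\frac{\alpha}{n+2\alpha}}\le d(K_{\mathbf z},K^*)\le C\lambda^{\frac{\alpha}{n+2\alpha}}\qquad\text{and}\qquad\operatorname{supp}p_{\mathbf z}\subseteq\big[0,C\lambda^{-\frac2{n+2\alpha}}\big].$$

The proof uses an approximate dual certificate, a standard device in convex regularization (compare [5]). To reach the threshold, the noise must be bounded with leading constant arbitrarily close to $1$. We achieve this by averaging over several scales.

*Proof.* Dividing the outputs by $a$ does not change $K_{\mathbf z}$, so let $a=1$. Fix $\eta>0$ with $(1+\eta)\tau_m\le1-3\eta$ for large $m$. Fix an integer $r>\alpha$, and put

$$k=2r+n,\qquad\chi(t)=\min\{1,t^r\},\qquad\kappa(t)=\min\{t^r,t^{-n/4}\}.$$

Let $h$ be the power of two with $h\le\lambda^{1/(n+2\alpha)}<2h$, and let $\varepsilon=h^{2\alpha}$. Then $\lambda\asymp h^n\varepsilon$, and we must show that $d(K_{\mathbf z},K^*)^2\asymp\varepsilon$. By (5.1),

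$$\int\chi(\sigma l^2)\,dp^*\le Cl^{2\alpha},\qquad l>0.\tag{5.2}$$

Put $M=\|f_{\mathbf z}\|_{K_{\mathbf z}}$, $\Delta=f_{\mathbf z}-f^*$ and $\nu=Mp_{\mathbf z}+p^*$. By Lemma 4.1, $\Delta=\int\Delta_\sigma\,d\nu$ with $\|\Delta_\sigma\|_{G_\sigma}\le1$. Define

$$D=h^{-n/2}\|\Delta\|_{\mathbf x},\qquad\Gamma=\int\chi(\sigma h^2)\,d\nu,\qquad\Gamma_l=\int\kappa(\sigma l^2)\,d\nu.$$

In Steps 1 and 2, $l$ ranges over $h,h/2,\dots,2^{1-J}h$, where $J$ is a constant to be chosen. Summing geometric series gives $\sum_l\Gamma_l\le C\Gamma$, with $C$ independent of $J$.

*Step 1: piecewise polynomials.* Let $l_0$ be a power of two with $ml_0^n\asymp\log^2m$. Since $\lambda\ge s/\sqrt m$ for large $m$, we have $l_0/h\to0$. By Chernoff's bound, with probability tending to one, every dyadic cube in $X$ of side at least $l_0$ contains a fraction of the inputs comparable to its volume. We work on this event.

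Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials of degree less than $k$ on the dyadic cubes of side $l$. A polynomial of bounded degree on a cube is at least half its maximum, in absolute value, on a subcube of comparable size. Hence, for large $m$,

$$\|P\|_{L^2(X)}\le C\|P\|_{\mathbf x}\quad\text{for }P\text{ in the range of }\Pi_l.$$

On each cube $E$ of side $l$, the Bramble–Hilbert lemma and Sobolev's inequality [4] give

$$\sup_E|g-\Pi_lg|\le Cl^{k-n/2}|g|_{H^k(E)},\tag{5.3}$$

where $|\cdot|_{H^k}$ is the Sobolev seminorm.

Suppose $\|g\|_{G_\sigma}\le1$. If $\sigma l^2\le1$, then $|g|_{H^k}^2\le C\sup_\omega\|\omega\|^{2k}\gamma_\sigma(\omega)\le C\sigma^{k-n/2}$, with $g$ constant when $\sigma=0$. Therefore $l^{k-n/2}|g|_{H^k}\le C(\sigma l^2)^r$. If $\sigma l^2>1$, then

$$\|g\|_{L^2(X)}+\|g\|_{\mathbf x}\le C(\sigma^{-n/4}+l_0^{n/2}).\tag{5.4}$$

The first norm is bounded through $\sup\gamma_\sigma$, and the second through the largest row sum of the Gram matrix.

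Let $\Delta^l=\int_{\sigma l^2\le1}\Delta_\sigma\,d\nu$ and $P_l=\Pi_l\Delta^l$. We integrate the preceding estimates, using $\nu(\{\sigma l^2>1\})\le\Gamma$, and obtain

$$l^{k-n/2}|\Delta^l|_{H^k(X)}\le C\Gamma_l,\qquad\|\Delta-P_l\|_{L^2(X)}+\|\Delta-P_l\|_{\mathbf x}\le Cl^{n/2}(\Gamma_l+o(1)\Gamma).\tag{5.5}$$

The constants do not depend on $J$. Taking $l=h$ gives

$$h^{-n/2}\|\Delta\|_{L^2(X)}\le C_0(D+\Gamma).\tag{5.6}$$

*Step 2: the noise.* Let $Z_l$ be the least number such that

$$|W(P)|\le Z_l\,l^{-n/2}\|P\|_{\mathbf x},\qquad|W(g-\Pi_lg)|\le Z_l\,l^{k-n/2}|g|_{H^k(X)}$$

for all $P$ in the range of $\Pi_l$ and all $g\in H^k(X)$. Then $\mathbb EZ_l^2\le C$. For the first inequality, this holds because the range has dimension at most $Cl^{-n}$. For the second, (5.3) shows that each functional $g\mapsto(g-\Pi_lg)(x_i)$ has norm at most $Cl^{k-n/2}$ for the Hilbert seminorm $|\cdot|_{H^k(X)}$, and the $\xi_i$ are conditionally independent and centered.

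By Markov's inequality and Lemma 4.2, for large $m$ the following hold together with the event of Step 1, with confidence $1-\delta$:

$$\max_lZ_l\le C\sqrt{J/\delta},\qquad\sup_{\sigma\ge h^{-2}}|W|_\sigma\le1+\eta/2.$$

Split $\Delta=P_l+(\Delta^l-P_l)+(\Delta-\Delta^l)$. By (5.5),

$$W(\Delta)\le Z_l\big(l^{-n/2}\|\Delta\|_{\mathbf x}+C\Gamma_l+o(1)\Gamma\big)+(1+\eta/2)\Gamma.$$

Average over the $J$ values of $l$. The terms containing $\Gamma_l$ contribute at most $C(J\delta)^{-1/2}\Gamma$. Fixing $J$ large enough, we obtain for large $m$

$$W(\Delta)\le CD+(1+\eta)\Gamma.\tag{5.7}$$

From now on, constants may depend on $\eta$ and $\delta$.

*Step 3: the certificate.* Let $\psi_0\in C_c^\infty$ be an even probability density with characteristic function $\hat\psi_0\ge0$. Define $\psi\in C_c^\infty$ by $\hat\psi=1-(1-\hat\psi_0)^r$. Then $0\le\hat\psi\le1$ and $1-\hat\psi(\omega)\asymp\min\{1,\|\omega\|^{2r}\}$. For a constant $A\ge1$, put $\mu(g)=\int g(Ahx)\psi(x)\,dx$. We have

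$$|\mu|_\sigma=1-\beta(A^2h^2\sigma),\qquad\beta(t)=1-\Big(\int\hat\psi^2\gamma_t\Big)^{1/2},$$

with $\beta(0)=0$ and $\beta(\infty)=1$. Moreover, $\beta\asymp\chi$ and $\beta(t)\to1$ as $t\to\infty$.

Choose $t_0\ge1$ with $\beta\ge1-\eta$ on $[t_0,\infty]$. On $[0,t_0]$ we have $\beta(t)\ge C^{-1}(t/t_0)^r$. We can therefore fix $A$ so large that

$$\beta(A^2t)\ge(1-\eta)\chi(t)\ \text{ for all }t,\qquad C_0\|\psi\|_{L^2}A^{-n/2}\le\eta.$$

For large $m$, the functional $\mu$ is supported in $X$. Lemma 4.1, (5.2) and (5.6) give

$$\mu(f_{\mathbf z})\le M-(1-\eta)\Gamma+C\varepsilon,\qquad\mu(f^*)\ge1-C\varepsilon,\qquad|\mu(\Delta)|\le\eta(D+\Gamma).\tag{5.8}$$

Consequently, $M-1\ge(1-2\eta)\Gamma-C(\varepsilon+D)$.

On the other hand, comparison with $(K^*,f^*)$ in (1.1), together with $M^2-1\ge2(M-1)$ and (5.7), gives

$$\lambda^{-1}\|\Delta\|_{\mathbf x}^2+2(M-1)\le2\tau_mW(\Delta)\le CD+2(1-3\eta)\Gamma.$$

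Since $\lambda^{-1}\|\Delta\|_{\mathbf x}^2\asymp D^2/\varepsilon$, it follows that $D^2/\varepsilon+\Gamma\le C(\varepsilon+D)$. We conclude that

$$D+\Gamma+|M-1|\le C\varepsilon,\qquad\|\Delta\|_{L^2(X)}^2\le C\lambda\varepsilon.\tag{5.9}$$

*Step 4: the support.* For the square loss, we may take $c_i=(y_i-f_{\mathbf z}(x_i))/(m\lambda)$ in Lemma 4.1. Then

$$c(g)=\tau_mW(g)-\frac1{m\lambda}\sum_i\Delta(x_i)g(x_i).$$

For $\sigma>h^{-2}$, including $\sigma=\infty$, (5.4) and (5.9) give

$$|c|_\sigma\le1-3\eta+C(\sigma h^2)^{-n/4}+o(1).$$

On the support of $p_{\mathbf z}$ we have $|c|_\sigma=M\ge1-C\varepsilon$. Hence the support lies in $[0,Ch^{-2}]$.

*Step 5: the upper bound.* Let $g_\mu$ represent $\mu$ in $\mathcal H_{K_{\mathbf z}}$. By (5.8) and (5.9),

$$\|f_{\mathbf z}-g_\mu\|_{K_{\mathbf z}}^2\le M^2-2\mu(f_{\mathbf z})+1\le C\varepsilon.$$

The bound on $1-\hat\psi$ gives

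$$\|g_\mu-K_{\mathbf z}(0,\cdot)\|_{K_{\mathbf z}}^2\le C\int\chi(\sigma h^2)\,dp_{\mathbf z}\le C\varepsilon.$$

Thus $u=f_{\mathbf z}-K_{\mathbf z}(0,\cdot)$ satisfies $\|u\|^2_{K_{\mathbf z}}\le C\varepsilon$. For $x,x'\in Q$,

$$K^*(x,x')-K_{\mathbf z}(x,x')=u(x-x')-\Delta(x-x').$$

Write $L_*$ and $L_{\mathbf z}$ for the two integral operators. The norm of $\mathcal H_{K_{\mathbf z}}$ is translation invariant, and $\|(L_{\mathbf z}+\lambda)^{-1/2}g\|_{L^2(Q)}\le\|g\|_{K_{\mathbf z}}$. Integrating over $x'$, we get

$$\|(L_{\mathbf z}+\lambda)^{-1/2}(L_*-L_{\mathbf z})\|_{HS}^2\le2\|u\|_{K_{\mathbf z}}^2+2\lambda^{-1}\|\Delta\|_{L^2(X)}^2\le C\varepsilon.$$

For $t,t'\ge0$, considering whether or not $\max\{t,t'\}\ge\lambda$ shows that

$$(\sqrt t-\sqrt{t'})^2\le\frac{2(t-t')^2}{t'+\lambda}+\min\{t,\lambda\}+\min\{t',\lambda\}.$$

Take orthonormal eigenbases $(e_i)$ of $L_*$ and $(e'_j)$ of $L_{\mathbf z}$. Apply this inequality to each pair of eigenvalues, multiply by $\langle e_i,e_j'\rangle^2$ and sum. The result is

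$$d(K_{\mathbf z},K^*)^2\le C\varepsilon+\operatorname{tr}\min\{L_*,\lambda\}+\operatorname{tr}\min\{L_{\mathbf z},\lambda\}.\tag{5.10}$$

Now let $\Pi_l$ act on $L^2(Q)$, for any dyadic $l\le1$. For $p\in\mathcal P_0$, rescaling each cube gives

$$\|(I-\Pi_l)L_{K_p}^{1/2}\|_{HS}^2=\int\Theta(\sigma l^2)\,dp,\qquad\Theta(t)=\int\|(I-\Pi_1)e^{i\omega\cdot x}\|_{L^2(Q)}^2\,\gamma_t(\omega)\,d\omega,\tag{5.11}$$

with $\Theta(0)=0$. Taylor's formula gives $\Theta\le C\chi$. Also $\Theta$ is continuous and positive on $(0,\infty)$ and tends to $1$ at infinity, so $\inf_{t\ge1}\Theta(t)>0$. Computing the trace on the range of $\Pi_h$ and on its complement, we find

$$\operatorname{tr}\min\{L_{K_p},\lambda\}\le C\lambda h^{-n}+C\int\chi(\sigma h^2)\,dp.$$

By (5.2) and (5.9), both traces in (5.10) are at most $C\varepsilon$.

*Step 6: the lower bound.* Let $l=2^{-j}h$. By (5.1), the quantity (5.11) is at least $C^{-1}4^{-j\alpha}\varepsilon$ for $p=p^*$. By Step 4 and (5.9), for $p=p_{\mathbf z}$ it is at most

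$$C4^{-jr}\int(\sigma h^2)^r\,dp_{\mathbf z}\le C4^{-jr}\varepsilon.$$

These constants do not depend on $j$. The triangle inequality gives

$$d(K_{\mathbf z},K^*)\ge(C^{-1}2^{-j\alpha}-C2^{-jr})\sqrt\varepsilon.$$

Since $r>\alpha$, the bracket is positive for a large fixed $j$. ■

**Example 1.** Let $f^*(x)=e^{-\|x\|}$ in the setting above, so that $N=1$ and $\alpha=1/2$. Take $\lambda=\theta/\sqrt m$. By Proposition 2.2 and Theorem 3.2, for $x\ne x'$,

$$K_{\mathbf z}(x,x')\to\min\{1,\theta/s\}\,e^{-\|x-x'\|}$$

in probability, while $K_{\mathbf z}(x,x)=1$. If $\theta>s$, the distance $d$ to the Laplace kernel has exact order $m^{-1/(4n+4)}$.

### 5.2 Support vector machine classification

Let $Y=\{-1,1\}$ and $\ell(y,t)=(1-yt)_+$. Let $e(x)$ be the smaller of the two conditional label probabilities, and assume that $0<e(x)<1/2$ almost everywhere. Then (A3) holds and $f^*$ is the Bayes rule. Let $X_+$ and $X_-$ be the supports of the restrictions of $\rho_X$ to $\{f^*=1\}$ and $\{f^*=-1\}$.

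**Corollary 5.2.** *Suppose that $X$ is compact and $\lambda\to0$.*

(i) *If $X_+$ and $X_-$ intersect, then $K_{\mathbf z}(x,x')\to0$ in probability for all $x\ne x'$.*

(ii) *If they are disjoint, then $N<\infty$, and the results of Section 3 hold with*

$$s^2=\frac14\int_X\frac{e(x)}{1-e(x)}\,d\rho_X(x).$$

*Proof.* In case (i), $f^*$ has no continuous version. So $N=\infty$ and Theorem 3.3 applies.

In case (ii), $f^*$ agrees almost everywhere with a function in $C_c^\infty$, so $N<\infty$. An element $\zeta\in\mathcal S$ has $2y\zeta=1$ when $y\ne f^*(x)$, and $2y\zeta\in[0,1]$ when $y=f^*(x)$. The condition $\mathbb E[\zeta\mid x]=0$ forces the latter value to be $e/(1-e)$. Hence

$$4\,\mathbb E[\xi^2\mid x]=e+\frac{e^2}{1-e}=\frac e{1-e}.\qquad■$$

Case (i) occurs whenever $X$ is connected and the Bayes rule takes both values on sets of positive measure. It applies in particular to the choices of $\lambda$ for which [16, Section 5.2] proves polynomial learning rates. For such distributions the classifier approaches the Bayes risk while its kernel converges to $G_\infty$.

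## 6 Discussion

For mixtures of Gaussians and a fixed loss, the limiting behavior of the learned kernel is governed by the target and by the ratio $s/(\lambda\sqrt m)$. On a compact input space, the kernels of least norm are recovered exactly when the target lies in $B^{n/2}_{2,1}$ and this ratio is asymptotically at most $N$. A large weight on very narrow Gaussians therefore need not indicate a rough target: by Theorem 3.2, it occurs even when the target is constant.

Several questions are not settled here.

- Theorem 5.1 excludes the critical case $\lambda\sqrt m\to s/N$. The kernel converges there, but we have no rate. We also have no rate for targets which are not kernel sections.
- We proved that $\mathcal P^*$ is a single point for kernel sections and for $X=\mathbb R^n$. For a general compact $X$, we obtain convergence only to the set of limits in Theorem 3.2(i).
- When $\tau>N$, Theorem 3.2 determines how much mass escapes, but not the bandwidths which carry it at sample size $m$.
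- Assumption (A3) excludes the hinge loss with deterministic labels. The proof of Theorem 3.3 does not cover that case, because the normalized solution need not tend to zero.
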